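\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\full}{\mathrm{full}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Eq}{\mathsf{Eq}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\title{Differentially Private Set Union Beyond Contractivity:\\ An Instance-Optimal Histogram of Sensitivity One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In differentially private set union, each of $n$ users holds a set of items, and the goal is to release a large subset of the union. Most algorithms build a weighted histogram of $\ell_2$-sensitivity 1, add noise, and keep the items above a threshold. Gopi et al.\ proved that contractive update policies give such histograms, and posed the challenge of filling as many bins as possible to a cutoff $\Gamma$ while the sensitivity stays small. We replace contractivity by an equilibrium condition and prove that it also gives sensitivity 1. The resulting histogram is instance-optimal: on every database, it fills a constant fraction of the number of bins that any histogram of sensitivity 1 can guarantee, up to an additive error of at most $n/\Gamma$. The competitor may be designed for the database at hand, but its guarantee must survive renaming the items and enlarging the users' sets polynomially. With Gaussian noise, we obtain a private algorithm that is instance-optimal in a similar sense among all private algorithms, up to a polylogarithmic factor in $\eps$. Both run in nearly linear time. In contrast, when users hold $\Delta$ items, every nonexpansive update policy can be worse than our histogram by a factor $\Omega(\Delta/\ln^5\Delta)$.
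\end{abstract}

\section{Introduction}

Before one can privately train a language model, publish search statistics or answer a grouped SQL query, one has to find out which words, queries or keys occur in the data \cite{KKMN09,WZL20,GGK21}. This list is itself sensitive. We ask that it be private at the level of users.

\begin{definition}[Differential privacy \cite{DR14}]
Two databases are \emph{neighbors} if one is the other with one user removed. An algorithm $A$ is $(\eps,\delta)$-differentially private (DP) if
$\Pr[A(D)\in\mathcal S]\le e^\eps\Pr[A(D')\in\mathcal S]+\delta$
for all neighbors $D,D'$ and all events $\mathcal S$.
\end{definition}

\begin{problem}[Differentially private set union, DPSU \cite{GGK21}]
In a database $D$, each user $i$ holds a finite subset $W_i$ of an infinite universe $U$. Find an $(\eps,\delta)$-DP algorithm that always outputs a subset of $\bigcup_iW_i$ and has the largest possible expected output size.
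\end{problem}

The main theorem of Gopi, Gulhane, Kulkarni, Shen, Shokouhi and Yekhanin \cite[Theorem 1.1]{GGK21} says that users may adapt their contributions to a histogram without raising its sensitivity above 1, provided that they follow a \emph{contractive} policy. It gives no guarantee on the number of items released. Our contributions are as follows.

\begin{itemize}
\item We prove the same sensitivity bound for histograms defined by an \emph{equilibrium} among the users (Theorem~\ref{thm:sens}).
\item We show that one such histogram is within a constant factor of the best histogram of sensitivity 1 on every database, up to an additive term (Theorem~\ref{thm:hist}). The private algorithm built on it, \textsc{Equilibrium Gaussian}, competes on every database with all private algorithms whose $\eps$ is smaller by a polylogarithmic factor (Theorem~\ref{thm:dp}). Definition~\ref{def:pad} gives the sense in which we compare algorithms.
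\item We show that policies which are contractive in the usual sense miss the first guarantee by a factor nearly linear in the number of items per user (Theorem~\ref{thm:sep}).
\end{itemize}

\subsection{Baseline algorithms}

A \emph{histogram algorithm} $G$ takes a database and a random seed, and gives each item a nonnegative weight, which is zero outside $\bigcup_iW_i$. It has \emph{sensitivity} $s$ if, for every seed, its outputs on neighbors are at $\ell_2$-distance at most $s$. A histogram of sensitivity 1 yields a DPSU algorithm: cut each set down to $\Delta_0$ items, add Gaussian noise to the weights, and release the items above a threshold $\rho$. An item is very likely to be released if its weight reaches a cutoff $\Gamma$ several standard deviations above $\rho$. We then call its bin \emph{full}, and we write $\full(G,D)$ for the expected number of full bins.

In \textsc{Weighted Gaussian}, user $i$ adds $|W_i|^{-1/2}$ to each of her items. In \textsc{Policy Laplace} ($p=1$) and \textsc{Policy Gaussian} ($p=2$), the users take turns replacing the histogram $H$ by $\phi(H,W_i)$. The \emph{update policy} $\phi$ changes only the weights in $W_i$, by at most 1 in $\ell_p$-norm. It is \emph{contractive} if it preserves some set of pairs of histograms at distance at most 1 which contains all pairs $(\phi(H,W),H)$. All three algorithms are from \cite{GGK21}, where contractivity is established by showing that $\phi$ does not increase distances. Those policies save the weight that would go to bins that are already full. They still spend weight on rare items that will never fill.

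\textbf{Related Work:} Desfontaines et al.\ \cite{DVGM22} found an algorithm that is optimal on every database when each user has one item. With several items, no algorithm is exactly optimal on every database \cite{DKK25,HM26}. Dick et al.\ \cite{DKK25} therefore study the worst ratio to a database-specific upper bound, and this ratio degrades as the sets grow. Dick, Joseph and Raman \cite{DJR26} prove bounds on the missing mass of \textsc{Weighted Gaussian} that are nearly optimal over a class of Zipfian databases. Other algorithms appear in \cite{CWG22,SDH23,CCEZ25}. The closest to ours is MAD, by Chen et al.\ \cite{CCEZ25}, a histogram of sensitivity 1 that provably dominates \textsc{Weighted Gaussian} below the cutoff. Harrison and Manurangsi \cite{HM26} improve the thresholding step for a given histogram. Kulkarni \cite{K26} reports a counterexample to the contractivity of $\ell_1$-descent with an $\ell_2$ budget, which we do not use, and reports that $\ell_2$-descent is essentially the best contractive policy. For several items per user, we know of no earlier algorithm that competes on each database with all histograms up to a constant factor, or with all private algorithms up to logarithmic factors.

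\subsection{Our techniques}

A user should spend her budget on items that other users also support. Such a rule amplifies differences between histograms, which is what contractivity is meant to prevent. So we do not process the users in order. Each user offers the same \emph{bid} to all her items, and she is charged mainly for the items that are near the point of filling. The bids are determined simultaneously. Throughout, $\lambda\ge4$ and $0<\gamma\le1/5$ are parameters, and $I(u)$ is the set of users who hold $u$.

\begin{definition}[Equilibrium]\label{def:eq}
Give each item $u$ a \emph{load curve} $X_u$ and a \emph{weight curve} $h_u$, chosen independently of the database. Positive bids $(a_i)$ are in \emph{equilibrium} if, for every user $i$,
\begin{equation}\label{eq:eq}
a_i^2k_i=\gamma^2,\qquad\text{where}\quad k_i=\lambda+\sum_{u\in W_i}X_u(t_u)\quad\text{and}\quad t_u=\sum_{j\in I(u)}a_j .
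\end{equation}
The \emph{equilibrium histogram} is $H[u]=h_u(t_u)$.
\end{definition}

\begin{definition}[Admissible curves]
Let $X:[0,\infty)\to(0,\infty)$ be continuously differentiable, and let $h:[0,\infty)\to[0,\infty)$ be absolutely continuous with $h(0)=0$. Put
\[
N(t)=\frac{X(t)}{\lambda+t},\qquad P(t)=X'(t)+N(t).
\]
The pair $(X,h)$ is \emph{admissible} if $2\gamma^2h'(t)^2\le P(t)\le X(t)$ for almost every $t$.
\end{definition}

An admissible load may grow exponentially, which makes rare items almost free. It may later decay like $1/t$, which makes very common items cheap.

\begin{theorem}[Equilibrium implies bounded sensitivity]\label{thm:sens}
If all pairs $(X_u,h_u)$ are admissible, then every database has a unique equilibrium, and the equilibrium histogram has $\ell_2$-sensitivity at most $0.9$. No bound on the sizes $|W_i|$ is needed.
\end{theorem}

Algorithm~\ref{alg:hist} fixes the curves that we use. We call it $\Eq$. Appendix~\ref{app:compute} implements it with polylogarithmically many linear-time passes over the data.

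\begin{algorithm}[ht]
\caption{The histogram algorithm $\Eq$}\label{alg:hist}
\begin{algorithmic}
\STATE {\bfseries Input:} database $D$, cutoff $\Gamma\ge1$, parameter $\lambda\ge4$
\STATE $\gamma\leftarrow1/(5\Gamma)$
\FOR{each item $u$}
\STATE Draw an offset $\theta_u=\max\{1,\lambda-2E_u\}$, with $E_u$ an independent exponential of mean 1
\STATE $x_u(t)\leftarrow\dfrac1{1+e^{\theta_u-t}}$,\qquad $X_u(t)\leftarrow\dfrac{\lambda\,x_u(t)}{\lambda+t}$,\qquad $h_u(t)\leftarrow\Gamma\min\{1,(t-\theta_u)_+\}$
\ENDFOR
\STATE Output the equilibrium histogram of $D$
\end{algorithmic}
\end{algorithm}

To compare algorithms on a single database, one must exclude competitors that have its answer built in; see \cite{DKK25}. We do so by asking that an algorithm still perform when the items are renamed and the users are given \emph{more} items.

\begin{definition}[Padding]\label{def:pad}
A database $D^+$ with the same users as $D$ is an \emph{extension} of $D$ if, after an injective renaming of the items of $D$, we have $W_i\subseteq W_i^+$ for all $i$. It is an \emph{$R$-padding} if also $|W_i^+|\le R|W_i|$ for all $i$. The \emph{guarantees} at $D$ of a histogram algorithm $G$ and of a DPSU algorithm $A$ are
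\[
\full_R(G,D)=\inf_{D^+}\full(G,D^+),\qquad \size_R(A,D)=\inf_{D^+}\E|A(D^+)|,
\]
where $D^+$ ranges over the $R$-paddings of $D$.
\end{definition}

Padding never lowers the count of an item, and the added items count towards the utility. If an algorithm ignores names and never does worse when users hold more items, then its guarantee is simply its performance on $D$. In the next two theorems the competitor may be chosen after $D$, and $c,C>0$ are absolute constants.

\begin{theorem}[Optimality among histograms]\label{thm:hist}
Let $\Delta\ge3$ be an integer, $\Gamma\ge1$ and $\lambda=4\ln\Delta$. Then $\Eq$ has sensitivity at most 1. For every database $D$ of $n$ users with at most $\Delta$ items each, and every histogram algorithm $G$ of sensitivity 1,
\[
\full(\Eq,D)\ \ge\ \full_\Delta(\Eq,D)\ \ge\ c\cdot\full_\Delta(G,D)-\frac{n}{\Gamma\min\{\Gamma,\sqrt{\ln\Delta}\}} .
\]
\end{theorem}

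The two sides have the same cutoff, the same sensitivity bound and the same padding. The competitors include all contractive policies and MAD. For scale, a policy with an $\ell_1$ budget never fills more than $n/\Gamma$ bins, while $\full_\Delta(\Eq,D)$ can be of order $n\sqrt\Delta/(\Gamma\ln\Delta)$ by Lemma~\ref{lem:common}.

\begin{theorem}[Optimality among private algorithms]\label{thm:dp}
Let $0<\eps\le1$, $0<\delta\le e^{-2}$, $L=\ln(\Delta_0/\delta)$ and $R=\lceil L^2\rceil$. \textsc{Equilibrium Gaussian} (Algorithm~\ref{alg:gauss}) is $(\eps,\delta)$-DP, with the noise and threshold of \textsc{Policy Gaussian}. For every database $D$ with at most $\Delta_0$ items per user, and every $(c\eps/L^{5/2},\delta)$-DP set union algorithm $A$, its output $S$ on $D$ satisfies
\[
\E|S|\ \ge\ \Big(1-\frac1L\Big)\size_R(A,D)-C\delta L^2\sum_i|W_i| .
\]
\end{theorem}

Call an update policy \emph{nonexpansive} if $\norm{\phi(H,W)-\phi(H',W)}_p\le\norm{H-H'}_p$ whenever $H\ge H'$, where $p\in\{1,2\}$ is the norm of its budget. This class contains the weighted updates, $\ell_1$-descent with an $\ell_1$ budget, and $\ell_2$-descent \cite{GGK21}. We allow the policy to depend on a random seed.

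\begin{theorem}[Separation]\label{thm:sep}
Let $\Delta$ be sufficiently large, $\Gamma>1$, $\lambda=4\ln\Delta$ and $k=\lceil\lambda^3\rceil$. There is a database $D$ of $n=O(\Gamma\lambda^{5/2})$ users with $\Delta$ items each such that $\full_\Delta(\Eq,D)\ge k/5$, while every nonexpansive policy fills only $O(k\lambda^5/\Delta)$ bins in expectation on some renaming of $D$.
\end{theorem}

The idea behind Theorems~\ref{thm:hist} and~\ref{thm:dp} is that the equilibrium bids certify their own optimality. We hide each item that $\Eq$ fails to fill among decoys, which are held by random subsets of its holders. A fingerprinting argument shows that a competitor must use up some of the influence of those holders in order to output the item or a decoy. The bids put a price on this influence, and the total available is bounded in terms of the number of bins that $\Eq$ fills.

Several ingredients come from earlier work. The fingerprinting identity is a variant of those in \cite{T03,BUV14,DSSUV15}, and the use of a skewed prior to gain a logarithmic factor follows Steinke and Ullman \cite{SU17}. Our benchmark combines local minimax optimality \cite{AD20} with the monotone adversaries of semirandom models \cite{FK01}. Obtaining stability from a convex program is a familiar idea \cite{BE02,RS16}, and the bids resemble Kelly's proportional sharing \cite{K97}.

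\section{Preliminaries}

We write $\norm D=\sum_i|W_i|=\sum_u|I(u)|$. Sums over $u$ range over the items that occur. We abbreviate $X_u(t_u)$ to $X_u$, and likewise for $X'_u,P_u,N_u,x_u$. The constant $C$ may change from line to line, and $\Phi$ is the standard Gaussian distribution function.

\begin{proposition}[Gaussian mechanism \cite{BW18}]\label{prop:gauss}
Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity 1 is $(\eps,\delta)$-DP if and only if
$\Phi(\frac1{2\sigma}-\eps\sigma)-e^\eps\Phi(-\frac1{2\sigma}-\eps\sigma)\le\delta$.
\end{proposition}

For $\eps\le1$ and $\delta\le1/2$, the least such $\sigma$ is $O(\sqrt{\ln(1/\delta)}/\eps)$ \cite{DR14}. Two distributions are \emph{$(\eps,\delta)$-close} if they satisfy the inequality of differential privacy in both directions.

\begin{lemma}[{\cite[Lemma 2.1]{GGK21}}]\label{lem:cond}
If $\mu(B)\ge1-\delta'$, and $\mu$ conditioned on $B$ is $(\eps,\delta)$-close to $\nu$, then $\mu$ is $(\eps,\delta+\delta')$-close to $\nu$.
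\end{lemma}

\begin{lemma}[Efron--Stein; see {\cite[Theorem 3.1]{BLM13}}]\label{lem:es}
Let $z$ be a bounded function of $n$ independent variables, and let $z^{(i)}$ be any bounded function of all but the $i$th. Then $\mathrm{Var}(z)\le\sum_i\E(z-z^{(i)})^2$.
\end{lemma}

\section{Equilibrium implies Bounded Sensitivity}

In this section we prove Theorem~\ref{thm:sens}. We add a new user gradually, raising her bid from zero while the others stay in equilibrium. So fix a database, a finite set $W$ and a number $b\ge0$, and consider \eqref{eq:eq} with
\begin{equation}\label{eq:tb}
t_u=b\,\mathbf 1_W(u)+\sum_{i\in I(u)}a_i .
\end{equation}
For any positive bids and any real vector $(\omega_i)$, put
\[
v_u=\sum_{i\in I(u)}a_i\omega_i,\qquad Q=\sum_ia_ik_i\omega_i^2 .
\]
Cauchy--Schwarz, followed by $N_ut_u\le X_u$, gives
\begin{equation}\label{eq:cs}
v_u^2\le t_u\sum_{i\in I(u)}a_i\omega_i^2,\qquad\text{and hence}\qquad\sum_uN_uv_u^2\le Q .
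\end{equation}

\begin{lemma}\label{lem:exist}
For every $b\ge0$, the equations \eqref{eq:eq} with totals \eqref{eq:tb} have a unique solution. It is continuously differentiable in $b$, and in any parameter on which the load curves depend smoothly.
\end{lemma}

\begin{proof}
Write $a_i=e^{\alpha_i}$ and let
\[
\Psi(\alpha)=\sum_i\Big(\frac{\gamma^2}{a_i}+\lambda a_i\Big)+\sum_u\int_0^{t_u}X_u(t)\,dt .
\]
Then $\partial\Psi/\partial\alpha_i=a_ik_i-\gamma^2/a_i$, so the solutions are the critical points of $\Psi$. Since $X'_u=P_u-N_u\ge-N_u$, inequality \eqref{eq:cs} gives
\begin{equation}\label{eq:hess}
\omega^{\top}\nabla^2\Psi\,\omega=\sum_i\frac{\gamma^2}{a_i}\omega_i^2+Q+\sum_uX'_uv_u^2\ \ge\ \sum_i\frac{\gamma^2}{a_i}\omega_i^2 .
\end{equation}
So $\Psi$ is strictly convex. It tends to infinity with $\norm\alpha_2$, and therefore has exactly one critical point. The Hessian is invertible, so the implicit function theorem gives the last claim.
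\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Existence and uniqueness are the case $b=0$ of Lemma~\ref{lem:exist}. Let $D'$ be $D$ together with a user $0$ who holds $W$. Let $a_0$ be her bid in the equilibrium of $D'$, so that $a_0\le\gamma/\sqrt\lambda\le1/10$. Apply Lemma~\ref{lem:exist} to the users of $D$ for $b\in[0,a_0]$. By uniqueness, the totals $t_u$ are those of $D$ at $b=0$ and those of $D'$ at $b=a_0$. Put $k_0(b)=\lambda+\sum_{u\in W}X_u$, so that $k_0(a_0)=\gamma^2/a_0^2$.

A dot denotes $d/db$. Take $\omega_i=\dot a_i/a_i$, so that $\dot t_u=v_u+\mathbf 1_W(u)$. Differentiating $a_i^2k_i=\gamma^2$ gives
\[
2k_i\omega_i+\sum_{u\in W_i}X'_u\dot t_u=0 .
\]
Multiply by $a_i\omega_i$ and sum over the users of $D$ to get $2Q+\sum_u(P_u-N_u)\dot t_uv_u=0$. We now substitute
\[
Q\ge\sum_uN_uv_u^2,\qquad P_u\dot t_uv_u=P_u\big(\dot t_u^2-\mathbf 1_W(u)\dot t_u\big),\qquad N_u\dot t_uv_u=N_u\big(v_u^2+\mathbf 1_W(u)v_u\big).
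\]
The result is
\begin{equation}\label{eq:energy}
V:=\sum_u\big(P_u\dot t_u^2+N_uv_u^2\big)\ \le\ \sum_{u\in W}\big(P_u\dot t_u+N_uv_u\big).
\end{equation}
Let $Z=\sum_{u\in W}(P_u+N_u)$. Since $P_u\le X_u$ and $N_u\le X_u/4$, we have $Z\le\frac54k_0$. By Cauchy--Schwarz, the right side of \eqref{eq:energy} is at most $\sqrt{VZ}$. Hence $V\le Z\le\frac54k_0$.

Next we show that $k_0$ cannot fall quickly. By Cauchy--Schwarz again,
\[
\dot k_0=\sum_{u\in W}\big(P_u\dot t_u-N_uv_u-N_u\big)\ \ge\ -\sqrt{VZ}-\tfrac14k_0\ \ge\ -\tfrac32k_0 .
\]
So $k_0(b)\le e^{0.15}\gamma^2/a_0^2$ on $[0,a_0]$, and therefore $V\le\frac32\gamma^2/a_0^2$.

Let $H,H'$ be the histograms of $D,D'$. Admissibility gives
\[
|H'[u]-H[u]|\le\frac1{\sqrt2\,\gamma}\int_0^{a_0}\sqrt{P_u}\,|\dot t_u|\,db .
\]
By Minkowski's inequality,
\[
\norm{H'-H}_2\le\frac1{\sqrt2\,\gamma}\int_0^{a_0}\sqrt V\,db\le\sqrt{3/4}<0.9 .\qedhere
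\]
\end{proof}

\section{Equilibrium Gaussian algorithm}

Algorithm~\ref{alg:gauss} is \textsc{Policy Gaussian} with its histogram replaced by $\Eq$.

\begin{algorithm}[ht]
\caption{\textsc{Equilibrium Gaussian} algorithm for DPSU}\label{alg:gauss}
\begin{algorithmic}
\STATE {\bfseries Input:} database $D$, contribution bound $\Delta_0$, privacy parameters $\eps>0$ and $0<\delta\le e^{-2}$
\STATE $\sigma\leftarrow$ the least value allowed by Proposition~\ref{prop:gauss} for $(\eps,\delta/2)$
\STATE $\rho\leftarrow\max_{1\le m\le\Delta_0}\big(m^{-1/2}+\sigma\Phi^{-1}((1-\delta/2)^{1/m})\big)$
\STATE $L\leftarrow\ln(\Delta_0/\delta)$,\qquad $\lambda\leftarrow2L$,\qquad $\Gamma\leftarrow\rho+\sigma\sqrt{2L}$
\STATE Replace each set of more than $\Delta_0$ items by a random subset of size $\Delta_0$
\STATE Build $H$ by Algorithm~\ref{alg:hist}
\STATE Output $S=\{u\in\bigcup_iW_i:H[u]+\mathcal N(0,\sigma^2)>\rho\}$, with independent noise for each item
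\end{algorithmic}
\end{algorithm}

\subsection{Privacy analysis of \textsc{Equilibrium Gaussian}}

\begin{theorem}\label{thm:priv}
$\Eq$ has sensitivity at most $0.9$, and Algorithm~\ref{alg:gauss} is $(\eps,\delta)$-DP.
\end{theorem}

\begin{proof}
Fix the offsets, which lie in $[1,\lambda]$. For the curves of Algorithm~\ref{alg:hist}, $P_u=X_u(1-x_u)$ lies in $[0,X_u]$. The slope of $h_u$ is $\Gamma$ on $(\theta_u,\theta_u+1)$ and zero outside this interval. On the interval,
\[
P_u=x_u(1-x_u)\frac\lambda{\lambda+t}\ \ge\ \frac e{(1+e)^2}\cdot\frac49\ >\ \frac2{25}=2\gamma^2\Gamma^2 .
\]
So the curves are admissible, and Theorem~\ref{thm:sens} applies.

The rest follows the argument of \cite[Theorem 5.1]{GGK21}. Let $D'$ be $D$ with one more user. Couple the two runs so that they use the same offsets and the same subsets for the common users, and condition on all offsets and subsets. There are $m\le\Delta_0$ items that occur only in $D'$. Each has $t_u\le1/10<\theta_u$, and so has weight zero. By the choice of $\rho$, none of them is released with probability at least $1-\delta/2$. This event is independent of the noise on the other items. Given it, the two outputs are $(\eps,\delta/2)$-close, by Proposition~\ref{prop:gauss} and post-processing. Lemma~\ref{lem:cond} completes the proof.
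\end{proof}

\subsection{From bids to full bins}

We record the properties of $\Eq$ that the optimality proofs use. First, $\theta_u\le\lambda$, so
\begin{equation}\label{eq:notfull}
t_u\le\lambda+1\quad\text{for every bin $u$ that is not full.}
\end{equation}
Second, let
\[
Y=\sum_u\frac{x_ut_u}{\lambda+t_u}.
\]
Exchanging the order of summation and using $\gamma^2/a_i=a_ik_i$, we get
\begin{equation}\label{eq:budget}
\sum_ia_i(k_i-\lambda)=\lambda Y,\qquad\gamma^2\sum_i\frac1{a_i}=\lambda Y+\lambda\sum_ia_i .
\end{equation}
Third, $Y$ is on average not much larger than the number of full bins. This needs an argument, because $t_u$ depends on the random offset $\theta_u$. The term $\lambda$ in $k_i$ is there to limit this dependence.

\begin{lemma}\label{lem:own}
Fix the database and all offsets except $\theta_u$. As $\theta_u$ ranges over $[1,\lambda]$, the total $t_u$ stays in an interval of length 1.
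\end{lemma}

\begin{proof}
Let a dot denote the derivative with respect to $-\theta_u$. Take $\omega_i=\dot a_i/a_i$, so that $\dot t_w=v_w$ for every item $w$. At fixed $t$, the derivative of $X_u(t)$ is $P_u(t)$. Differentiating \eqref{eq:eq}, multiplying by $a_i\omega_i$ and summing as before gives
\[
2Q+\sum_w(P_w-N_w)v_w^2+P_uv_u=0 .
\]
The second part of \eqref{eq:cs} now yields $Q+P_uv_u^2+P_uv_u\le0$. The first part, with $k_i\ge\lambda$, yields $Q\ge\lambda v_u^2/t_u$. So $\lambda v_u^2/t_u\le-P_uv_u(1+v_u)$. It follows that $-1\le v_u\le0$ and
\[
|\dot t_u|=|v_u|\le\frac{t_uP_u}\lambda(1+v_u)\le x_u(1-x_u)(1+v_u)=\dot x_u .
\]
Since $0<x_u<1$, the total variation of $t_u$ is at most 1.
\end{proof}

\begin{lemma}\label{lem:round}
For every database $D$, we have $\E Y\le6\,\full(\Eq,D)+9\gamma\lambda^{-3/2}e^{-\lambda/2}\norm D$.
\end{lemma}

\begin{proof}
Fix $u$ and condition on the other offsets. By Lemma~\ref{lem:own}, $t_u\in[\tau,\tau+1]$ for some $\tau$ that does not depend on $\theta_u$. We have $\Pr[\theta_u\le y]\le e^{(y-\lambda)/2}$ for all $y$, with equality on $[1,\lambda]$. Since $x_u\le\min\{1,e^{\tau+1-\theta_u}\}$,
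\[
\E x_u\le\int_0^1\Pr[\theta_u\le\tau+1-\ln w]\,dw\le2e^{(\tau+1-\lambda)/2}.
\]
Suppose that $\tau\ge2$. The bin is full whenever $\theta_u\le\tau-1$, which has probability $\min\{1,e^{(\tau-1-\lambda)/2}\}$. So $\E x_u\le2e\Pr[u\text{ is full}]$, and $2e<6$.

Suppose that $\tau<2$. Then $\E x_u\le9e^{-\lambda/2}$. Every bid is at most $\gamma/\sqrt\lambda$, so $t_u/(\lambda+t_u)\le\gamma\lambda^{-3/2}|I(u)|$. Averaging over the other offsets and summing over $u$ proves the lemma.
\end{proof}

\section{Optimality on every database}

Fix a database $D$ of $n$ users, an extension $D^+$ of it (possibly $D$ itself), and an integer $R\ge2$. We bound the guarantee of a competitor at $D$ in terms of
\[
F=\full(\Eq,D^+).
\]
Run $\Eq$ on $D^+$ and fix its offsets for now. Let $a_i,k_i,Y$ be the resulting quantities, and let $f$ be the number of full bins. In this section, $W_i$ and $I(u)$ refer to $D$. Let $J$ be the set of items of $D$ whose bins in $D^+$ are not full. At most $f$ items of $D$ lie outside $J$. An extension only adds holders, so \eqref{eq:notfull} gives
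\begin{equation}\label{eq:cert}
\sum_{i\in I(u)}a_i\le\lambda+1\qquad\text{for all }u\in J .
\end{equation}

\subsection{A random padding}

Put $\Lambda=\frac12\ln R$. For each $u\in J$, create $R-1$ \emph{decoys}. Each decoy $j$ independently draws an exponential variable of rate $\Lambda$, and its \emph{angle} $\beta_j$ is the minimum of this variable and 1. Each user $i\in I(u)$ then receives $j$ independently with probability $p_j=\sin^2(\pi\beta_j/2)$. Let $\chi_{ij}$ be the indicator that she does. We write $i\sim j$ when $j$ is a decoy of an item of $W_i$.

Finally, reserve $R$ new names for $u$ and its decoys, and assign them in uniformly random order. The result $\tilde D$ is always an $R$-padding of $D$. So the guarantee of any algorithm is at most its expected performance on $\tilde D$.

For $i\sim j$, define
\[
\xi_{ij}=\pi\,\frac{\chi_{ij}-p_j}{\sqrt{p_j(1-p_j)}}\quad\text{if }\beta_j<1,\qquad\xi_{ij}=0\quad\text{if }\beta_j=1 .
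\]
Given the angles and names, these variables are independent, with mean zero and variance at most $\pi^2$.

\begin{lemma}[Fingerprinting]\label{lem:fp}
Fix a decoy $j$. Let $z$ be a function of the bits $(\chi_{ij})_{i\sim j}$ that vanishes when all of them are zero, and let $\bar z=\E[z\mid\beta_j]$. Then
\[
\Lambda\,\E z=\sum_{i\sim j}\E[\xi_{ij}z],\qquad\Lambda\,\E\bar z^2=2\sum_{i\sim j}\E[\xi_{ij}\bar zz].
\]
\end{lemma}

\begin{proof}
Write $\bar z=g(\beta_j)$. The function $g$ is smooth, and $g(0)=0$. Since $dp_j/d\beta_j=\pi\sqrt{p_j(1-p_j)}$, differentiating the product distribution gives $g'(\beta)=\E[z\sum_i\xi_{ij}\mid\beta_j=\beta]$ for $0<\beta<1$. For every smooth $\psi$ with $\psi(0)=0$,
\[
\E\psi(\beta_j)=\int_0^1\psi'(\beta)e^{-\Lambda\beta}\,d\beta=\frac1\Lambda\E\big[\psi'(\beta_j)\mathbf 1\{\beta_j<1\}\big].
\]
Apply this to $\psi=g$ and to $\psi=g^2$.
\end{proof}

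The next lemma lets us restrict attention to the decoys. We say that an algorithm \emph{selects} an item if it releases the item or, in the case of a histogram, fills its bin.

\begin{lemma}\label{lem:swap}
Let $u\in J$, and let $B_u$ be the event that some decoy of $u$ has angle 1. Then $\Pr[B_u]\ge1-e^{1-\sqrt R}$. For any algorithm run on $\tilde D$, the probability that $B_u$ holds and $u$ is selected is at most the expected number of selected decoys of $u$.
\end{lemma}

\begin{proof}
Each angle equals 1 with probability $R^{-1/2}$, and $(1-R^{-1/2})^{R-1}\le e^{1-\sqrt R}$. On $B_u$, the first decoy of angle 1 has the same holders as $u$. Exchanging its name with that of $u$ preserves the probability measure and leaves $\tilde D$ unchanged. So on $B_u$, this decoy is selected as often as $u$.
\end{proof}

Suppose that each decoy $j$ is given a number $m_j\ge0$. We will write $M=\sum_jm_j$ and $M_i=\sum_{j:i\sim j}m_j$. By \eqref{eq:cert},
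\begin{equation}\label{eq:price}
\sum_ia_iM_i\le(\lambda+1)M .
\end{equation}

\subsection{Comparison with all histograms}

\begin{proposition}\label{prop:hist}
Every histogram algorithm $G$ of sensitivity $s$ satisfies
\[
\full_R(G,D)\le F+\frac{Cs^2\lambda^2}{\ln^2R}\Big(F+\frac{n+e^{-\lambda/2}\norm{D^+}}{\Gamma\sqrt\lambda}\Big)+\frac{2s^2n}{\Gamma^2}+\frac{s\,e^{1-\sqrt R}\norm D}\Gamma .
\]
\end{proposition}

\begin{proof}
For a decoy $j$, let $z_j=\min\{1,G(\tilde D)[j]/\Gamma\}$. Let $z_j^{(i)}$ be the same quantity with user $i$ removed and the seed unchanged. Then
\begin{equation}\label{eq:zsens}
\sum_j\big(z_j-z_j^{(i)}\big)^2\le s^2/\Gamma^2\qquad\text{for every }i .
\end{equation}
Let $\cG$ consist of the angles, the names and the seed of $G$. Put $\bar z_j=\E[z_j\mid\cG]$ and $m_j=\E\bar z_j^2$. Given $\cG$, the users' sets are independent. So Lemma~\ref{lem:es} and \eqref{eq:zsens} bound the expected number of full decoys by
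\[
\sum_j\E z_j^2\le M+ns^2/\Gamma^2 .
\]

We now bound $M$. Apply the second identity of Lemma~\ref{lem:fp} to $z_j$ averaged over the bits of the other decoys, with the rest of $\cG$ fixed. Given $\cG$, the variable $z_j^{(i)}$ is independent of $\xi_{ij}$, so $\E[\xi_{ij}\bar z_jz_j^{(i)}]=0$. Hence
\begin{align*}
\Lambda M&=2\sum_i\E\sum_{j:i\sim j}\xi_{ij}\bar z_j\big(z_j-z_j^{(i)}\big)\\
&\le\frac{2s}\Gamma\sum_i\E\Big(\sum_{j:i\sim j}\xi_{ij}^2\bar z_j^2\Big)^{1/2}&&\text{by \eqref{eq:zsens}}\\
&\le\frac{2\pi s}\Gamma\sum_i\sqrt{M_i}&&\text{since $\cG$ determines $\bar z_j$}\\
&\le\frac{2\pi s}\Gamma\Big((\lambda+1)M\sum_i\frac1{a_i}\Big)^{1/2}&&\text{by Cauchy--Schwarz and \eqref{eq:price}.}
\end{align*}
By \eqref{eq:budget} and $a_i\le\gamma/\sqrt\lambda$, we have $\sum_i1/a_i\le25\Gamma^2\lambda\,(Y+n\gamma/\sqrt\lambda)$. Therefore
\[
M\le\frac{Cs^2\lambda^2}{\ln^2R}\Big(Y+\frac n{\Gamma\sqrt\lambda}\Big).
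\]

It remains to count the items of $D$ itself. Removing the holders of $u$ one at a time shows that its weight is at most $s|I(u)|$. So the indicator that $u$ is full is at most $s|I(u)|/\Gamma$. We use this bound when $B_u$ fails, and Lemma~\ref{lem:swap} when it holds. This gives
\[
\full_R(G,D)\le f+2\big(M+ns^2/\Gamma^2\big)+s\,e^{1-\sqrt R}\norm D/\Gamma .
\]
The left side does not depend on the offsets of $\Eq$. Average over them, and apply Lemma~\ref{lem:round} to $D^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
The sensitivity bound is in Theorem~\ref{thm:priv}, and the first inequality holds because $D$ is a padding of itself. Apply Proposition~\ref{prop:hist} with $s=1$, $R=\Delta$ and any $\Delta$-padding $D^+$. Then $\lambda/\ln R=4$, $e^{-\lambda/2}\norm{D^+}\le n$, and $e^{1-\sqrt\Delta}\norm D\le Cn/\sqrt{\ln\Delta}$. So
\[
\full_\Delta(G,D)\le C\Big(\full(\Eq,D^+)+\frac n{\Gamma\min\{\Gamma,\sqrt{\ln\Delta}\}}\Big).
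\]
Take the infimum over $D^+$.
\end{proof}

\subsection{Comparison with all private algorithms}

Privacy limits the influence of a user on rare events more strongly than sensitivity does. This lets us remove the additive terms in $n/\Gamma$.

\begin{proposition}\label{prop:dp}
There is an absolute constant $c_0>0$ such that every $(\eps',\delta)$-DP set union algorithm $A$ with $\eps'\le\min\{1,c_0\ln R/(\Gamma\lambda^{3/2})\}$ satisfies
\[
\size_R(A,D)\le\Big(1+\frac1\lambda\Big)F+\big(80\delta R+e^{1-\sqrt R}\big)\norm D+e^{-\lambda/2}\norm{D^+}.
\]
\end{proposition}

\begin{proof}
Let $S=A(\tilde D)$, and let $S^{(i)}$ be the output with user $i$ removed. For each decoy put $m_j=\Pr[j\in S]+\delta$. By privacy, $\Pr[j\in S^{(i)}]\le3m_j$. Define
\[
T_i(S)=\sum_{j:i\sim j}\xi_{ij}\mathbf 1\{j\in S\}.
\]
A decoy without holders is never released, and there are at most $R\norm D$ decoys. So the first identity of Lemma~\ref{lem:fp} gives
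\begin{equation}\label{eq:dp1}
\Lambda M\le\sum_i\E T_i(S)+\Lambda\delta R\norm D .
\end{equation}
Once the randomness of the padding is fixed, $T_i$ is a function of the output that is bounded in absolute value by $\sum_j|\xi_{ij}|$. Apply privacy to its positive and negative parts, and then average over the padding:
\[
\E T_i(S)\le\E T_i(S^{(i)})+(e^{\eps'}-1)\,\E|T_i(S^{(i)})|+2\pi\delta R|W_i| .
\]
Given the angles and names, $S^{(i)}$ is independent of the variables $\xi_{ij}$. So the first term on the right is zero. The triangle inequality gives $\E|T_i(S^{(i)})|\le3\pi M_i$, and independence gives $\E T_i(S^{(i)})^2\le3\pi^2M_i$. We substitute these bounds in \eqref{eq:dp1}, using $e^{\eps'}-1\le2\eps'$ and $\Lambda\ge\frac12\ln2$:
\begin{equation}\label{eq:dp2}
M\le\frac{6\pi\eps'}\Lambda\sum_i\min\{M_i,\sqrt{M_i}\}+20\delta R\norm D .
\end{equation}

Call user $i$ \emph{idle} if $k_i\le2\lambda$, and \emph{busy} otherwise. An idle user has $a_i\ge\gamma/\sqrt{2\lambda}$. A busy user has $\gamma^2/a_i=a_ik_i\le2a_i(k_i-\lambda)$, so $\sum_{\text{busy}}1/a_i\le2\lambda Y/\gamma^2$ by \eqref{eq:budget}. By \eqref{eq:price} and Cauchy--Schwarz,
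\[
\sum_{\text{idle}}M_i\le\frac{\sqrt{2\lambda}}\gamma(\lambda+1)M,\qquad\sum_{\text{busy}}\sqrt{M_i}\le\frac{\sqrt{2\lambda}}\gamma\sqrt{(\lambda+1)MY}.
\]
Choose $c_0$ so that the assumption on $\eps'$ implies $6\pi\eps'(\lambda+1)\sqrt{2\lambda}/(\gamma\Lambda)\le1/5$. Then \eqref{eq:dp2} gives
\[
M\le\frac M5+\frac15\sqrt{\frac{MY}\lambda}+20\delta R\norm D\le\frac M5+\frac M4+\frac Y{25\lambda}+20\delta R\norm D .
\]
Thus $M\le2Y/(25\lambda)+40\delta R\norm D$. By Lemma~\ref{lem:swap},
\[
\size_R(A,D)\le f+2M+e^{1-\sqrt R}\norm D .
\]
Average over the offsets of $\Eq$, and apply Lemma~\ref{lem:round} to $D^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Privacy is Theorem~\ref{thm:priv}. In Algorithm~\ref{alg:gauss} we have $\sigma=O(\sqrt L/\eps)$ and $1\le\rho\le1+\sigma\sqrt{2\ln(2\Delta_0/\delta)}$, so $1\le\Gamma=O(L/\eps)$. As $\lambda=2L$, Proposition~\ref{prop:dp} applies to $\eps'=c\eps/L^{5/2}$. Take $D^+=D$. Both $e^{-\sqrt R}$ and $e^{-\lambda/2}$ are at most $\delta$, so
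\[
\size_R(A,D)\le\Big(1+\frac1{2L}\Big)F+C\delta L^2\norm D .
\]
A full bin is released with probability $\Phi(\sqrt{2L})\ge1-e^{-L}\ge1-\frac1{2L}$. Hence $\E|S|\ge(1-\frac1{2L})F$, and the theorem follows.
\end{proof}

\section{Comparison with contractive policies}

In this section $\Delta\ge3$ and $\lambda=4\ln\Delta$. For an integer $k$ with $\lambda^3\le k\le\Delta$, let $D_k$ have $n=\lceil10\Gamma\lambda\sqrt k\rceil$ users. All of them hold a common set $K$ of $k$ items, and each holds $\Delta-k$ further items that nobody else has.

\begin{lemma}\label{lem:common}
$\full_\Delta(\Eq,D_k)\ge k/5$.
\end{lemma}

\begin{proof}
Run $\Eq$ on a $\Delta$-padding of $D_k$, and let $f$ be the number of full bins. If some item of $K$ is not full, then $\sum_ia_i\le\lambda+1$ by \eqref{eq:notfull}, and so $\sum_i1/a_i\ge n^2/(\lambda+1)$. In that case \eqref{eq:budget} gives
\[
Y\ge\frac{\gamma^2n^2}{\lambda(\lambda+1)}-(\lambda+1)\ge3k-(\lambda+1)\ge2k .
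\]
So $k\le f+Y/2$ in all cases. By Lemma~\ref{lem:round},
\[
k\le4\,\E f+4.5\,\gamma\lambda^{-3/2}n\le4\,\E f+10\sqrt{k/\lambda}\le4\,\E f+10k/\lambda^2 .
\]
Since $\Delta\ge\lambda^3\ge64$, we have $\lambda\ge16$, and so $\E f\ge k/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $D=D_k$ with $k=\lceil\lambda^3\rceil$. Lemma~\ref{lem:common} gives the first claim. For the second, permute the names of the items uniformly at random, and let $H_i$ be the histogram after $i$ users, with $H_0=0$. Nonexpansiveness gives
\[
\norm{H_i-\phi(0,W_i)}_p^p\le\norm{H_{i-1}}_p^p .
\]
The coordinates outside $W_i$ contribute equally to the two sides, and $H_{i-1}$ vanishes on $W_i\setminus K$. Therefore
\[
\norm{H_i|_K}_p\le\norm{H_{i-1}|_K}_p+\norm{\phi(0,W_i)|_K}_p .
\]
Given $W_i$ and the seed of the policy, $K$ is a uniformly random $k$-subset of $W_i$. So $\E\norm{\phi(0,W_i)|_K}_p^p\le k/\Delta$, and Minkowski's inequality gives $\E\norm{H_n|_K}_p^p\le n^pk/\Delta$. Items outside $K$ have weight at most $1<\Gamma$. The expected number of full bins is thus at most $(n/\Gamma)^pk/\Delta=O(k\lambda^5/\Delta)$, and some renaming does no better than this average.
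\end{proof}

In this example $n/\Gamma=o(k)$, so no nonexpansive policy satisfies Theorem~\ref{thm:hist}. The separation concerns histograms only. A few very frequent items can also be found by private top-$k$ selection \cite{DR19}.

On other databases, such as those with very small sets, \textsc{Policy Gaussian} can fill more bins than $\Eq$. The two can be combined. Fix $\eta\in(0,1)$, let $H^\phi$ be the $\ell_2$-descent histogram, and let $H$ be the output of $\Eq$ with cutoff $\Gamma/\eta$. The coordinatewise maximum
\[
\max\big\{\sqrt{1-\eta^2}\,H^\phi,\ \eta H\big\}
\]
has sensitivity at most 1, because the squared change of a maximum is at most the sum of the two squared changes. If $m$ items belong only to one user, their weights are at most $m^{-1/2}$, so the same $\sigma$ and $\rho$ give privacy. For $\eta=0.1$, every item keeps more than $99\%$ of its weight under \textsc{Policy Gaussian}. Theorems~\ref{thm:hist} and~\ref{thm:dp} still hold, with constants that depend on $\eta$: use Propositions~\ref{prop:hist} and~\ref{prop:dp} with cutoff $\Gamma/\eta$, the former for $G/\eta$ and $s=1/\eta$.

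\section{Conclusions and open problems}

An equilibrium among the users gives the same sensitivity as a contractive policy, and its bids bound what any other method can guarantee on the same database. Our results are asymptotic. The constants in the proofs are large, we have run no experiments, and $\Eq$ needs several passes over the data where a policy needs one.

We do not know whether the additive term in Theorem~\ref{thm:hist} can be made negligible, or whether a constant ratio is possible with less padding. For polylogarithmic $R$, Proposition~\ref{prop:hist} gives the ratio $O((\ln\Delta/\ln\ln\Delta)^2)$. We do not expect the factor $L^{5/2}$ in Theorem~\ref{thm:dp} to be the best possible. Finally, Theorem~\ref{thm:sep} does not cover contractive policies with arbitrary invariant sets, which could store information in the low-order digits of the weights. It is open whether some update policy of that kind is instance-optimal.

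\appendix

\section{Computing the equilibrium}\label{app:compute}

We count operations on real numbers. As in algorithms for matrix scaling \cite{CMTV17}, we use the fact that the curvature of $\Psi$ is controlled within small $\ell_\infty$-balls.

\begin{proposition}
Suppose that each user holds at most $\Delta_0$ items, and let $H$ be the output of Algorithm~\ref{alg:hist}. A histogram $\tilde H$ with $\norm{\tilde H-H}_2\le0.01$ can be computed in $O(\lambda\ln(e\Delta_0)\ln(n\Delta_0\Gamma\lambda))$ passes, each of $O(n+\norm D)$ operations. Items with a single holder have weight zero in $\tilde H$.
\end{proposition}

The histogram $\tilde H/0.99$ has sensitivity at most $0.92/0.99<1$, and it fills every bin that $H$ fills. So Theorems~\ref{thm:hist}, \ref{thm:dp} and~\ref{thm:sep} hold for it as well.

\begin{proof}
Let $A_i=\gamma^2/a_i$ and $B_i=a_ik_i$, so that $\partial\Psi/\partial\alpha_i=B_i-A_i$. Put
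\[
\eta=\frac1{4(\lambda+1)},\qquad\Sigma=\sum_i\frac{(B_i-A_i)^2}{A_i+B_i}.
\]
Start from $a_i=\gamma/\sqrt\lambda$. In each pass, add $\omega_i=-\eta(B_i-A_i)/(A_i+B_i)$ to every $\alpha_i$. At the end, output $\tilde H[u]=h_u(t_u)$.

Since $\lambda\le k_i\le\lambda+\Delta_0$, a bid above $\gamma/\sqrt\lambda$ decreases, and a bid below $\gamma/\sqrt{\lambda+\Delta_0}$ increases. So all bids stay in $[e^{-\eta}\gamma/\sqrt{\lambda+\Delta_0},\,e^\eta\gamma/\sqrt\lambda]$. In particular they are less than 1, which proves the last claim. The minimizer $\alpha^*$ lies in the same box, so $\norm{\alpha-\alpha^*}_\infty\le\kappa:=\ln(e\Delta_0)$ throughout.

\emph{Progress in one pass.} We have $t(1-x_u(t))\le t\min\{1,e^{\lambda-t}\}\le\lambda$ for all $t\ge0$. Hence $t|X_u'(t)|\le\lambda X_u(t)$. By \eqref{eq:cs} and the identity in \eqref{eq:hess}, the Hessian form is at most $(\lambda+1)\sum_i(A_i+B_i)\omega_i^2$. Along a step, each $a_i$ and each $t_u$ changes by a factor of at most $e^\eta$. So $A_i$ and $B_i$ grow by a factor of at most $e^{(\lambda+1)\eta}<2$. By Taylor's theorem, $\Psi$ decreases by at least
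\[
\eta\Sigma-(\lambda+1)\eta^2\Sigma=\tfrac34\eta\Sigma .
\]

\emph{Distance from the minimum.} By \eqref{eq:hess}, $\Psi-\sum_i\gamma^2e^{-\alpha_i}$ is convex. Also $e^{-w}-1+w\ge w^2/(2+|w|)$ for all real $w$. So, whenever $\norm w_\infty\le\kappa$,
\begin{equation}\label{eq:lower}
\Psi(\alpha+w)\ge\Psi(\alpha)+\sum_i\Big((B_i-A_i)w_i+\frac{A_iw_i^2}{3\kappa}\Big).
\end{equation}
The $i$th term is at least $-3\kappa(B_i-A_i)^2/(A_i+B_i)$. If $B_i\le2A_i$, this follows by minimizing the quadratic. If $B_i>2A_i$, it follows from $|w_i|\le\kappa$ and $(B_i-A_i)/(A_i+B_i)\ge1/3$. Taking $w=\alpha^*-\alpha$ gives $\Psi(\alpha)-\Psi(\alpha^*)\le3\kappa\Sigma$.

Each pass therefore multiplies the gap $\Psi(\alpha)-\Psi(\alpha^*)$ by at most $1-\eta/(4\kappa)$. The initial gap is at most $3\kappa\sum_i(A_i+B_i)$, which is polynomial in $n,\Delta_0,\lambda$. Applying \eqref{eq:lower} at $\alpha^*$ shows that the gap is at least $\gamma\sqrt\lambda\norm{\alpha-\alpha^*}_2^2/(3\kappa)$. Finally, on the box, the histogram is a Lipschitz function of $\alpha$ with a constant polynomial in $n,\Delta_0,\Gamma$. The bound on the number of passes follows.
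\end{proof}

\end{document}
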